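# When more graphlets give less information: a threshold for optical random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optical graphlet kernel represents a graph by averaging $m$ intensity features over $s$ random subgraphs with $k$ nodes. Its existing analysis treats this average as an approximation of its limit $s=\infty$. We ask what the average itself reveals about the graph. Under uniform sampling, the limit is the same for all large regular graphs of a given density. The finite average, however, determines such a graph in cut distance, up to one global sign, as soon as $sk\lesssim\min(m,k^4)$, even with read-out noise. For $k^2\le m\le k^4$ this threshold is sharp up to constants: two fixed block models can be classified almost perfectly below it, and no better than by chance above it. For very large finite $s$ and $k^2\ll m\le k^4$, exactly two numbers survive: the densities of triangles and of 4-cycles.

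## 1. Introduction

Graph classification often starts by mapping each graph to a vector. The graphlet kernel [2] uses the histogram of small subgraphs, which requires isomorphism tests. Ghanem, Keriven and Tremblay [1] avoid these tests. They send each sampled adjacency matrix through an Optical Processing Unit (OPU) [3] and average the outputs, at a cost per subgraph that depends neither on its size $k$ nor on the number $m$ of features. For bounded features they prove concentration around a Maximum Mean Discrepancy (MMD). This suggests taking many samples $s$, with $m$ of the order of $s$, in the hope of losing no information.

Optical features are quadratic [4], so their mean retains very little. They are also not permutation-invariant, so their average fluctuates in a space of high dimension. This paper answers the following question: *what does the computed embedding, as opposed to its mean, know about the graph?* On regular graphs all the information lies in the sampling error, and adding samples destroys it. The critical budget is a constant number of features per sampled node, $m\asymp sk$.

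The closest earlier work is on covariance sketching. Chen, Chi and Goldsmith [5] recover an $n\times n$ covariance matrix of rank $r$ from $O(nr)$ quadratic measurements. Here this would return the empirical second-moment matrix from $m\gtrsim sk^2$ features. We recover the graph structure with $k$ times fewer, and up to $s\asymp k^3$, well beyond the range $s\lesssim k^2$ in which the rank is a constraint. Thresholds for phase retrieval of a single signal appear in [6]. Our decoder borrows from overcomplete tensor decomposition the idea that each component creates a peak in a polynomial objective [7, 8]. Our components, however, are graphs of arbitrary rank drawn from an unknown law. Finally, centred counts of short cycles are standard tests for random graphs [9, 10]. In [10] many unaligned graphs are observed individually, whereas we observe only one compressed sum.

## 2. Background

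### 2.1. Regular graphons

We model a large graph by a *graphon*, that is, a symmetric measurable function $W:[0,1]^2\to[0,1]$ [11]. A graphlet is sampled by drawing $x_1,\dots,x_k$ uniformly and joining each pair $u,v$ independently with probability $W(x_u,x_v)$. This describes uniform sampling from a graph with many more than $sk^2$ nodes, the nodes being listed in the order drawn.

We write $t(F,W)$ for the homomorphism density of a simple graph $F$, $\|\cdot\|_\square$ for the cut norm and $\delta_\square$ for the cut distance. The *cycle rank* of $F$ is its number of edges, minus its number of nodes, plus its number of components.

Fix $p\in(0,1)$. A graphon is *$p$-regular* if $\int W(x,y)\,dy=p$ for almost every $x$. The synthetic benchmark of [1] has this form, so that degrees do not reveal the class. Deleting a leaf of $F$ then divides $t(F,W)$ by $p$. We set $U=W-p$.

### 2.2. The optical embedding

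Let $k\ge5$, $N=\binom k2$ and $n=N+1$. We encode a graphlet by its adjacency vector $a\in\{0,1\}^N$ and put $\tilde a=(a,1)$, where the last coordinate produces the bias. The scattering medium consists of independent standard complex Gaussian vectors $w_1,\dots,w_m\in\mathbb C^n$. For independent graphlets $a_1,\dots,a_s$, the embedding is

$$
y_j=\frac1s\sum_{i=1}^s\Big(\frac{|w_j^T\tilde a_i|^2}{n}+\tau g_{ij}\Big),\qquad j=1,\dots,m. \tag{1}
$$

Up to scaling, this is the embedding of [1] with read-out noise. The $g_{ij}$ are independent standard Gaussians, and $\tau>0$ is fixed but arbitrarily small. Some limit on precision is needed for $m$ to matter: in exact arithmetic, a single feature almost surely determines the integer matrix $\sum_i\tilde a_i\tilde a_i^T$. The noise in (1) averages out at the same rate as the sampling error.

We assume that the medium is calibrated, so that $w$ is known, and denote by $P_W$ the law of $(w,y)$. Constants $c,C$ may depend on $p$ and $\tau$.

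As $s\to\infty$, $y_j$ tends to $w_j^*\Sigma w_j/n$, where $\Sigma=\mathbb E\,\tilde a\tilde a^T$. The entries of $\Sigma$ are densities of graphs with at most two edges, so the limit sees only the mean and the variance of the degrees. In particular, *$\Sigma$ is the same for all $p$-regular graphons*, and the optical MMD between any two of them is zero.

## 3. Information in the optical embedding

### 3.1. Proposed decoder

We treat $k\times k$ matrices as step functions on $[0,1]^2$, with

$$
(XY)_{uv}=k^{-1}\sum_lX_{ul}Y_{lv},\qquad \langle X,Y\rangle=k^{-2}\sum_{u,v}X_{uv}Y_{uv}.
$$

For symmetric $X$, $\|X\|_4=\langle X^3,X\rangle^{1/4}$ is the Schatten 4-norm. Let $\mathcal X_q$ be the set of matrices $X_{uv}=M_{\pi(u)\pi(v)}$, where $\pi:[k]\to[q]$ and $M$ is symmetric with entries in $q^{-1}\mathbb Z\cap[-1,1]$. For $X\in\mathcal X_q$, form $\omega_X\in\mathbb R^n$ by listing the entries of $X^3$ above the diagonal, subtracting their mean, and appending a zero.

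> **Algorithm 1: decoding the embedding**
>
> **Input:** $y,w,p$. **Parameters:** $\eta\in(0,1)$, $q\in\mathbb N$.
>
> 1. Set $z_j=s(y_j-w_j^*\Sigma w_j/n)$. Let $\bar z_j$ be $z_j$ clipped to $[-s/\eta^2,s/\eta^2]$.
> 2. For $X\in\mathcal X_q$, compute $Q(X)=\frac1{mn}\sum_j\bar z_j\big(|w_j^T\omega_X|^2-\|\omega_X\|^2\big)$.
> 3. Output a maximizer $\hat X$ of $Q(X)-\frac34\|X\|_4^8$.

**Theorem 1.** *For every $\varepsilon>0$ there are $\eta,q,K$ such that the following holds. If*
$$\min(m,k^4)\ge K\,sk,$$
*then for every $p$-regular graphon $W$, with probability at least $1-\varepsilon$,*
$$\min\{\delta_\square(\hat X,U),\ \delta_\square(\hat X,-U)\}\le\varepsilon .$$

*Proof.* See Appendix B. ∎

The decoder in fact extracts one of the $s$ graphlets from the average, up to sign and a small error in cut norm. A Euclidean penalty could not tell a graphlet from a normalized linear combination of several. The Schatten 4-norm can, because independent centred graphlets have nearly orthogonal ranges.

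### 3.2. Beyond the threshold

**Theorem 2.** *There is $c\in(0,1]$ with the following property. Fix integers $r_0\ge4$ and $d\ge0$. Let $W,W'$ be $p$-regular, and suppose that every connected $F$ with $t(F,W)\ne t(F,W')$ has at least $r_0$ edges and cycle rank greater than $d$. Put $\lambda=\max(m/s,\sqrt{m/s})$. If $m\le\min(c\,sk,s^2)$, then*

$$
\mathrm{TV}(P_W,P_{W'})\le C_{r_0,d}\Big(s\,(\lambda/k)^{r_0/2}\,k^{-d/2}+\frac1s\Big). \tag{2}
$$

*Proof.* See Appendix C. ∎

Suppose that $k^2\le m\le k^4$ and $s\ge m/(ck)$. Then $s\ge k$, $s^2\ge m$ and $s(\lambda/k)^2\le m/k\le k^3$. Taking $r_0=4$ and $d=7$ gives

$$
\mathrm{TV}(P_W,P_{W'})\le Ck^{-1/2} \tag{3}
$$

whenever $W$ and $W'$ agree on all graphs of cycle rank at most 7. This applies to every classifier, linear or not, and covers the choice $s=m$ for large $k$.

### 3.3. What survives averaging

**Theorem 3.** *Let $W,W'$ be $p$-regular and let $m\ge k^2$.*

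*(i) For every $s$ there are estimators of $t(K_3,W)$ and $t(C_4,W)$, quadratic in $y$, with mean squared error at most $C(1/k+k^4/m^2)$.*

*(ii) If $W$ and $W'$ share these two densities, $m\le k^4$ and $s\ge m^3$, then $\mathrm{TV}(P_W,P_{W'})\le Ck^{-1/2}$.*

*Proof.* See Appendix D. ∎

By regularity, $t(K_3,W)-p^3=t(K_3,U)$, which is odd in $U$. Hence, for $m\gg k^2$, part (i) removes the sign ambiguity of Theorem 1 whenever $t(K_3,W)\neq p^3$. Table 1 collects the regimes.

| Number of graphlets | What the embedding reveals |
|---|---|
| $s\le m/(Kk)$ | $W-p$, up to sign and error $\varepsilon$ |
| $s\ge m/(ck)$ | at most the densities of graphs of cycle rank $\le7$ |
| $m^3\le s<\infty$ | exactly $t(K_3,W)$ and $t(C_4,W)$ |
| $s=\infty$ | nothing |

**Table 1.** Information about a $p$-regular graphon, for $k\to\infty$ and $k^2\ll m\le k^4$.

## 4. Examples

### 4.1. Planted partitions

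The benchmark of [1] has six equal communities, with edge probabilities $p_{in}$ and $p_{out}$, and the same mean degree in both classes. In the graphon limit the two classes have the same mean embedding. However,
$$t(K_3,W)=p^3+5\big((p_{in}-p_{out})/6\big)^3 .$$
By Theorem 3, a quadratic classifier separates them for every $s$, once $k$ and $m/k^2$ are large. This asymptotic statement does not describe the small graphs used in the experiments of [1].

### 4.2. A pair on which the threshold is sharp

We adapt the parity construction of Cai, Fürer and Immerman [12]. There are 512 equal blocks $(u,\chi)$, where $u\in[8]$ is a colour and $\chi\in\{\pm1\}^{[8]\setminus\{u\}}$ has product 1. Let $\delta=\min(p,1-p)$ and define

$$
U_\pm\big((u,\chi),(u',\chi')\big)=\delta\,\sigma^\pm_{uu'}\,\chi_{u'}\chi'_u\quad\text{for }u\ne u',
$$

with value 0 for $u=u'$. Here $\sigma^-_{12}=\sigma^-_{21}=-1$, and all other $\sigma^\pm_{uu'}$ equal 1. Both graphons $W_\pm=p+U_\pm$ are $p$-regular.

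**Corollary.** *There are $K,c>0$ such that the following holds for $k^2\le m\le k^4$ and two equally likely classes $W_+,W_-$. If $s\le m/(Kk)$, some classifier has error at most $0.01$. If $s\ge m/(ck)$, every classifier has error at least $\frac12-O(k^{-1/2})$.*

*Proof.* Expand $t(F,U_\pm)$ over proper 8-colourings of $F$ and average over the $\chi$'s. A colouring contributes only if, at each node, the numbers of neighbours in the seven other colours are all even or all odd. Call the node odd in the second case. The number of edges between colours $u$ and $u'$ then has the parity of the number of odd nodes of colour $u$.

The contributions to $U_+$ and $U_-$ differ only if this parity is odd for the colours $1,2$. It is then odd for all pairs of colours. So $F$ has eight nodes of degree at least 7 and none of degree 1, and its cycle rank exceeds 20. Expanding $W_\pm=p+U_\pm$ shows that $W_+$ and $W_-$ agree on all graphs of cycle rank at most 20, and (3) applies.

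On the other hand, $t(K_8,U_\pm)=\pm\delta^{28}\,8!/8^8$. Since $K_8$ has an even number of edges, $U_-$ is at positive cut distance from both $U_+$ and $-U_+$. Theorem 1 now gives the classifier. ∎

## 5. Conclusion

On regular graphons, the information in the optical graphlet embedding comes entirely from its sampling error. It is complete up to a sign when there are enough features per sampled node, and it is confined to patterns with few cycles otherwise. This favours few large graphlets and a nonlinear classifier.

Several points remain open. Algorithm 1 takes time exponential in $k$. We have not resolved the sign when $t(K_3,W)=p^3$. Sharpness of the threshold is proved only for $k^2\le m\le k^4$, and the values 7 and $m^3$ in Table 1 are not claimed to be optimal. Irregular graphons and random walk sampling are not treated.

## References

[1] H. Ghanem, N. Keriven, N. Tremblay, "Fast graph kernel with optical random features," arXiv:2010.08270.

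[2] N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, K. Borgwardt, "Efficient graphlet kernels for large graph comparison," *AISTATS*, 2009.

[3] A. Saade et al., "Random projections through multiple optical scattering: approximating kernels at the speed of light," *ICASSP*, 2016.

[4] R. Ohana et al., "Kernel computations from large-scale random features obtained by optical processing units," arXiv:1910.09880.

[5] Y. Chen, Y. Chi, A. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," arXiv:1310.0807.

[6] M. Mondelli, A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," arXiv:1708.05932.

[7] R. Ge, T. Ma, "On the optimization landscape of tensor decompositions," *NeurIPS*, 2017.

[8] "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768.

[9] S. Bubeck, J. Ding, R. Eldan, M. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures & Algorithms*, 2016.

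[10] S. Dan, "Two-sample testing for random graphs without vertex correspondence," arXiv:2610.07503.

[11] L. Lovász, *Large Networks and Graph Limits*, AMS, 2012.

[12] J.-Y. Cai, M. Fürer, N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, 1992.

[13] A. Frieze, R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[14] D. Kunisky, A. Wein, A. Bandeira, "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio," arXiv:1907.11636.

## Appendix A. Preliminaries

**Graph limits.** We use three standard facts.

- **(F1)** A $k$-node sample of $W$ is within cut distance $22/\sqrt{\log k}$ of $W$ with probability at least $1-e^{-k/(2\log k)}$ [11, Lemma 10.16].
- **(F2)** A symmetric kernel $X$ bounded by 1 satisfies $\|X\|_\square^4\le\|X\|_4^4\le4\|X\|_\square$ [11, Lemma 8.12].
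- **(F3)** A symmetric matrix bounded by 1 is within $C/\sqrt{\log q}$ in cut norm of its block average over some partition of $[k]$ into at most $q$ classes [13].

**Intensities.** For a real symmetric $n\times n$ matrix $S$, put $h_j(S)=w_j^*Sw_j-\operatorname{tr}S$. This is a sum of independent centred exponential variables, weighted by the eigenvalues of $S$. Hence

$$
\mathbb E\,h_j(S)h_j(S')=\operatorname{tr}(SS'),\qquad \|h_j(S)\|_{L^r}\le Cr\|S\|_F\quad(r\ge2).
$$

Let $Y_i=(\tilde a_i\tilde a_i^T-\Sigma)/n$, $T=\sum_iY_i$ and $\Lambda=\|T\|_F^2+(\operatorname{tr}T)^2+\tau^2s$. The $Y_i$ are independent and centred, with Frobenius norm and trace bounded by 2. Thus $\mathbb E\Lambda^2\le Cs^2$.

We have $z_j=w_j^*Tw_j+\tau\sqrt s\,g_j$ with independent standard Gaussians $g_j$. So, conditionally on the graphlets,

$$
\mathbb E\,z_jh_j(S)=\operatorname{tr}(TS),\qquad \|z_j\|_{L^4}^2\le C\Lambda. \tag{4}
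$$

**Edge sequences.** Let $b=a-p\mathbf 1$. View a sequence $e=(e_1,\dots,e_r)$ of pairs of $[k]$ as a multigraph, and put $b^e=\prod_lb_{e_l}$. By regularity, $\mathbb E\,b^e=0$ if $e$ has a node of degree one.

**Lemma 1.** *For $r\ge1$ and $d\ge0$, at most $n^r\min(1,6r/k)^{r+d}$ sequences of length $r$ cover $r-d$ nodes or fewer.*

*Proof.* We may assume that $6r\le k$ and $u=r-d\ge1$. The count is at most $\binom ku(u^2/2)^r\le(3k/u)^u(u^2/2)^r$. Dividing by $n^r\ge(k^2/4)^r$ gives at most $6^r(u/k)^{r+d}$. ∎

Let $R=\omega\cdot b/n$ for a fixed $\omega\in[-2,2]^N$. A sequence of length $r$ with no node of degree one covers at most $r$ nodes, so Lemma 1 gives $|\mathbb ER^r|\le(12r/k)^r$. Summing the series of $\cosh$ yields

$$
\mathbb E\,e^{k|R|/80}\le4. \tag{5}
$$

## Appendix B. Proof of Theorem 1

The proof has four steps. We choose $\eta$ in terms of $\varepsilon$, then $q$ in terms of $\eta$, and $K$ last. Fix $A=A(q)$ such that $|\mathcal X_q|\le q^k(2q+1)^{q^2}\le e^{Ak}$.

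The hypothesis gives $1\le s\le k^3/K$, so $k\to\infty$ with $K$. Terms $o(1)$ refer to this limit and are uniform in $W$. Constants in $O(\eta)$ do not depend on $q$.

Let $B_i$ be the symmetric matrix with entries $b_i=a_i-p\mathbf 1$ and zero diagonal, and let $\beta=\|U\|_4\le1$. Put $R_i(X)=\omega_X\cdot\tilde a_i/n$. Since $\omega_X$ is orthogonal to $\mathbb E\tilde a_i$, this variable satisfies (5). Since $\|\omega_X\|^2\le n$, we also have $|R_i|\le1$.

**Step 1: removing the medium.** With probability at least $1-\eta$, we have $\Lambda\le Cs/\eta$. Condition on such graphlets. Let $L=s/\eta^2$, $S=\omega_X\omega_X^T/n$ and $h_j=h_j(S)$. Then $\|S\|_F\le1$ and $Q(X)=m^{-1}\sum_j\bar z_jh_j$.

Clipping changes the mean in (4) by at most $\mathbb Ez_j^2|h_j|/L=O(\eta)$. For $r\ge2$, Cauchy–Schwarz gives

$$
\mathbb E|\bar z_jh_j|^r\le L^{r-2}\|z_j\|_{L^4}^2\|h_j\|_{L^{2r}}^r\le r!\,C^rL^{r-2}\Lambda .
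$$

By Bernstein's inequality, $Q(X)$ deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^3m/s}\le2e^{-c\eta^3Kk}$. A union bound shows that, with conditional probability $1-o(1)$,

$$
Q(X)=\sum_{i=1}^s\big(R_i(X)^2-\mathbb ER_i(X)^2\big)+O(\eta)\quad\text{for all }X\in\mathcal X_q. \tag{6}
$$

**Step 2: only a bounded number of graphlets contribute.** Set $\gamma=\eta/(160(A+1))$ and $\vartheta=(A+1)k/\eta$. Fix $X$ and let $V_i=R_i^2\,1_{|R_i|\le\gamma}$. Then $\vartheta V_i\le k|R_i|/160$, so by (5),

$$
\mathbb Ee^{\pm\vartheta V_i}\le1\pm\vartheta\mathbb EV_i+\vartheta^2\,\mathbb E\big[R_i^4e^{k|R_i|/160}\big]\le\exp\big(\pm\vartheta\mathbb EV_i+C\vartheta^2/k^4\big).
$$

For large $K$ we have $Cs\vartheta^2/k^4\le k/2$, because $s\le k^3/K$. Therefore

$$
\Pr\Big(\Big|\sum_i(V_i-\mathbb EV_i)\Big|>\eta\Big)\le2e^{-(A+1/2)k}.
$$

By (5) again, $\Pr(|R_i|>\gamma)\le4e^{-k\gamma/80}$. This gives $s(\mathbb ER_i^2-\mathbb EV_i)=o(1)$. It also shows that, for $J=\lceil160(A+1)/\gamma\rceil$ and large $K$, the probability that at least $J$ indices have $|R_i|>\gamma$ is at most $(4se^{-k\gamma/80})^J\le e^{-(A+1)k}$.

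Let $I(X)=\{1\}\cup\{i:|R_i(X)|>\gamma\}$. Including the index 1 costs at most $\gamma^2\le\eta$. By (6) and a union bound, outside a further event of probability $o(1)$,

$$
|I(X)|\le J\quad\text{and}\quad Q(X)=\sum_{i\in I(X)}R_i(X)^2+O(\eta)\quad\text{for all }X\in\mathcal X_q. \tag{7}
$$

**Step 3: near-orthogonality.** By (F1), with probability $1-o(1)$ every $i$ satisfies $\delta_\square(B_i,U)=o(1)$. Then $\|B_i\|_4=\beta+o(1)$ by (F2), and the mean entry of $B_i$ is $o(1)$. Consequently $R_i(X)=\langle X^3,B_i\rangle+o(1)$, uniformly in $i$ and $X$.

Let $i\ne i'$, and condition on $B_{i'}$ and on the latent position of node $u$ in graphlet $i$. By regularity, the entries $(B_i)_{ul}$ with $l\ne u$ are independent and centred. By Hoeffding's inequality, $|(B_iB_{i'})_{uv}|\le k^{-1/3}$ except with probability $2e^{-k^{1/3}/2}$. So with probability $1-o(1)$ this holds for all $i\ne i'$ and all $u,v$.

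In a product of four $B_i$'s whose indices are not all equal, two adjacent indices differ. The trace of such a product is therefore at most $k^{-1/3}$ in absolute value. Hence, uniformly over $|I|\le J$ and $|c_i|\le2$,

$$
\Big\|\sum_{i\in I}c_iB_i\Big\|_4^4=\beta^4\sum_{i\in I}c_i^4+o(1). \tag{8}
$$

**Step 4: the maximizer is close to one graphlet.** By (F2), (F3) and rounding, for $q=q(\eta)$ there is $X_0\in\mathcal X_q$ with $\|X_0-B_1\|_4\le\eta$. Then $\|X_0\|_4=\beta+O(\eta)$ and $\langle X_0^3,B_1\rangle=\beta^4+O(\eta)$. By (7), the objective at $X_0$ is at least $\beta^8/4-O(\eta)$.

Now let $X=\hat X$ and $I=I(X)$. Choose a unit vector $(c_i)_{i\in I}$ such that $Z=\sum_{i\in I}c_iB_i$ satisfies

$$
\mu:=\langle X^3,Z\rangle=\Big(\sum_{i\in I}\langle X^3,B_i\rangle^2\Big)^{1/2}.
$$

Write $\alpha=\|X\|_4\le1$ and $\zeta=\|Z\|_4$. Using in turn optimality with (7), Hölder's inequality, the AM–GM inequality and (8),

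$$
\tfrac14\beta^8-O(\eta)\le\mu^2-\tfrac34\alpha^8\le\alpha^6\zeta^2-\tfrac34\alpha^8\le\tfrac14\zeta^8\le\tfrac14\beta^8+o(1).
$$

Every inequality in this chain is thus tight up to $O(\eta)$. Call a quantity *small* if it tends to zero with $\eta$, uniformly in $W$. Since $3\alpha^8-4\alpha^6\zeta^2+\zeta^8\ge(\alpha^2-\zeta^2)^4$, the quantities $\alpha-\zeta$, $\zeta-\beta$ and $\alpha^3\zeta-\mu$ are small.

Put $M=(X+Z)/2$ and $D=(X-Z)/2$. Direct expansion gives the Clarkson–McCarthy inequality

$$
\tfrac12(\alpha^4+\zeta^4)=\operatorname{tr}\big(M^4+D^4+4M^2D^2+2(MD)^2\big)\ge\|M\|_4^4+\|D\|_4^4 .
$$

By convexity, $\|M\|_4^4\ge\alpha^4+4\langle X^3,M-X\rangle=2\mu-\alpha^4$. Hence $\|X-Z\|_4^4\le8(3\alpha^4+\zeta^4-4\mu)$, which is small.

Finally, let $i$ maximize $|c_i|$, so that $\sum_lc_l^4\le c_i^2$. Applying (8) twice,

$$
\|Z-\operatorname{sgn}(c_i)B_i\|_4^4\le2\beta^4(1-c_i^2)+o(1)\le2(\beta^4-\zeta^4)+o(1),
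$$

which is small. By (F2) and Step 3, $\delta_\square(X,\operatorname{sgn}(c_i)U)$ is small. The total failure probability is at most $\eta+o(1)$, so it suffices to take $\eta$ small and then $K$ large. ∎

## Appendix C. Proof of Theorem 2

We combine Lindeberg replacement with a Hermite expansion of the likelihood ratio, as used for example in [14]. Let $\theta=m/s$, $\sigma=\tau\sqrt s$ and $\bar a=\mathbb E\tilde a=(p\mathbf 1,1)$. Let $\nu$ be the law of $a$ under $W$ minus its law under $W'$. Define

$$
\psi(a,w)=\big(|w^T\tilde a|^2-|w^T\bar a|^2-p(1-p)N\big)/n .
$$

**Step 1: reduction to one graphlet.** Given $w$, observing $y$ is equivalent to observing $\big(\sum_i\psi(a_i,w_j)+\sigma g_j\big)_j$. Switch the graphlets from $W$ to $W'$ one at a time. In each switch, adding the other $s-1$ graphlets is the same Markov kernel on both sides. Hence $\mathrm{TV}(P_W,P_{W'})\le s\Delta$, where $\Delta$ is the total variation distance between the two laws of $\big(w_j,\psi(a,w_j)+\sigma g_j\big)_j$.

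**Step 2: a polynomial second moment.** Take the law of $(w_j,\sigma g_j)_j$ as reference. For fixed $a$, the density is $\prod_j\ell(\psi(a,w_j)/\sigma,g_j)$, where

$$
\ell(x,g)=e^{xg-x^2/2}=\sum_{l\ge0}x^l\mathrm{He}_l(g)/l!\,.
$$

Let $\ell_7$ be the sum over $l\le7$. Taylor's formula for the translated Gaussian density gives $\mathbb E_g|\ell-\ell_7|\le x^8\,\mathbb E|\mathrm{He}_8|/8!\le x^8$. Moreover $\mathbb E_w\psi^8\le C$ for every $a$. Replacing $\ell$ by $\ell_7$ in the product therefore costs at most $(1+C/s^4)^m-1\le C/s^2$ in $L^1$, since $m\le s^2$.

By Cauchy–Schwarz and the orthogonality of the Hermite polynomials,

$$
2\Delta\le\frac C{s^2}+\sqrt{\mathcal D},\qquad \mathcal D=\iint\kappa(a,a')^m\,d\nu(a)\,d\nu(a'),\qquad \kappa=\sum_{l=0}^7\frac{\mathbb E_w[\psi(a,w)^l\psi(a',w)^l]}{l!\,\sigma^{2l}}. \tag{9}
$$

**Step 3: coefficients of $\kappa^m$.** Put $\rho=b\cdot b'/n$, $\xi=\mathbf 1\cdot b/n$ and $\xi'=\mathbf 1\cdot b'/n$. Since $a$ is binary, $\|b\|^2/n=p(1-p)N/n+(1-2p)\xi$. So all inner products among $\bar a,\tilde a,\tilde a'$, divided by $n$, are affine in $(\rho,\xi,\xi')$ with bounded coefficients.

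By Wick's formula, the $l$-th numerator in $\kappa$ is a polynomial in $(\rho,\xi,\xi')$ of degree at most $2l$, with bounded coefficients. For $l=1$ it equals

$$
\rho^2+2\rho\big(\|\bar a\|^2/n+p\xi+p\xi'\big)+(1+2p^2)\xi\xi',
$$

which has no constant term.

Let $H_r$ be the sum of the absolute values of the coefficients of total degree $r$ in $\kappa^m$. For $0<x\le2\max(1,\theta^{-1/2})$,

$$
\sum_rH_rx^r\le\exp\Big(C_1\theta(x+x^2)+Cm\sum_{l=2}^7s^{-l}\max(1,x)^{2l}\Big)\le Ce^{C_1\theta(x+x^2)}. \tag{10}
$$

The last inequality uses $m\le s^2$ when $\theta\ge1$, and $\max(1,x)^2\le4s/m$ when $\theta<1$.

**Step 4: cancellation.** Expand a monomial of degree $r$ as $n^{-r}\sum_eb^{e'}(b')^{e''}$. Here $e$ ranges over edge sequences of length $r$. The subsequence $e'$ comes from the factors $\rho$ and $\xi$, and $e''$ from the factors $\rho$ and $\xi'$. Together they cover $e$.

The integral of one term is $\nu(b^{e'})\,\nu(b^{e''})$, of absolute value at most 4. Suppose it is nonzero. Then neither $e'$ nor $e''$ has a node of degree one, so neither does $e$.

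Moreover, $b^{e'}$ is a linear combination of products $\prod_{f\in F}a_f$ over simple subgraphs $F$ of $e'$, and densities multiply over components. So $e$ contains a connected $F$ with $t(F,W)\ne t(F,W')$. This $F$ is not a tree, and by regularity we may delete its leaves until none remain. By hypothesis, $r\ge r_0$ and $|E(F)|-|V(F)|\ge d$. Since all degrees in $e$ are at least 2,

$$
2\big(r-|V(e)|\big)=\sum_{u\in V(e)}(\deg_eu-2)\ge\sum_{u\in V(F)}(\deg_Fu-2)\ge2d .
$$

Lemma 1 now gives

$$
\mathcal D\le4\sum_{r\ge r_0}H_r\min(1,6r/k)^{r+d}. \tag{11}
$$

**Step 5: summation.** We show that $\mathcal D\le C_{r_0,d}(\lambda/k)^{r_0}k^{-d}$. Note that $\min(1,6r/k)^{r+d}\le(6r/k)^{r_0+d}$ for $r\ge r_0$.

If $\theta<1$, take $x=2\theta^{-1/2}$ in (10). Then $H_r\le C(\sqrt\theta/2)^r$, and the claim follows from (11).

If $\theta\ge1$, fix $L_0\ge1$ with $e^{6C_1}\le2^{L_0/2}$ and split the sum.

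- For $r>L_0\theta$, taking $x=2$ gives $H_r\le C2^{-r/2}$. These terms contribute at most $C_{r_0,d}\,k^{-r_0-d}$.
- For $r\le L_0\theta$, taking $x=r/(L_0\theta)$ gives $H_r\le C(C_2\theta/r)^r$. The $r$-th term of (11) is then at most $C(6C_2\theta/k)^r(6r/k)^d$. Choose $c\le1/(12C_2)$. Since $\theta\le ck$, these terms sum to at most $C_{r_0,d}(\theta/k)^{r_0}k^{-d}$.

This proves the claim. Together with Step 1 and (9), it gives (2). ∎

## Appendix D. Proof of Theorem 3

**Step 1: the estimators.** Split the features into two nearly equal halves. Let $\hat T_1$ and $\hat T_2$ be the averages of $z_j(\operatorname{Re}(w_jw_j^*)-\mathrm{Id})$ over each half. By (4), conditionally on the graphlets, the errors $\hat T_1-T$ and $\hat T_2-T$ are independent and centred. Their covariance operators have norm at most $C\Lambda/m$.

Let $F$ have edges $f_1,\dots,f_4$ and be one of the following:

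- $C_4$, with $f_1,f_2$ opposite;
- $K_3\sqcup K_2$, with $f_1,f_2$ in the triangle.

In the second case $t(F,W)=p\,t(K_3,W)$, so it suffices to estimate $t(F,W)$. Averaging over injections $\pi:V(F)\to[k]$, define the bilinear form

$$
\Gamma(S,S')=n^2\operatorname{avg}_\pi\,S_{\pi f_1,\pi f_2}\,S'_{\pi f_3,\pi f_4}.
$$

The estimator is $p^4+\Gamma(\hat T_1,\hat T_2)/s$.

**Step 2: error from the features.** Write $v=|V(F)|$. The matrix of $\Gamma$ is $O(k^{4-v})$ times a matrix that counts injections and has $O(k^v)$ nonzero entries, all bounded. The row and column sums of this counting matrix are $O(1)$ for $C_4$. For $K_3\sqcup K_2$ they are $O(k^2)$ and $O(k)$ respectively.

In both cases $\|\Gamma\|_F^2\le Ck^4$, and Schur's test gives $\|\Gamma\|_{op}^2\le Ck$. Since $\|T\|_F^2\le\Lambda$, bilinearity yields

$$
\mathbb E\big(\Gamma(\hat T_1,\hat T_2)-\Gamma(T,T)\big)^2\le C\,\mathbb E\Lambda^2\,\Big(\frac km+\frac{k^4}{m^2}\Big)\le Cs^2\Big(\frac1k+\frac{k^4}{m^2}\Big).
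$$

**Step 3: error from sampling.** We have $\Gamma(T,T)=\sum_{i,i'}\Gamma(Y_i,Y_{i'})$, where

$$
\Gamma(Y_i,Y_{i'})=\operatorname{avg}_\pi\big(a_{i,\pi f_1}a_{i,\pi f_2}-p^2\big)\big(a_{i',\pi f_3}a_{i',\pi f_4}-p^2\big).
$$

This has mean $t(F,W)-p^4$ if $i=i'$, and mean 0 otherwise. Its variance is $O(1/k)$, because injections with disjoint images give independent terms. The terms with $i\ne i'$ are uncorrelated for distinct unordered pairs $\{i,i'\}$. Hence $\Gamma(T,T)/s$ has mean $t(F,W)-p^4$ and variance $O(1/k)$. With Step 2, this proves (i).

**Step 4: the converse.** The connected graphs with at most four edges are trees, $K_3$, $K_3$ with a pendant edge, and $C_4$. By regularity, $W$ and $W'$ agree on all of them, and on all trees. We may assume that $k$ is large, so Theorem 2 applies with $r_0=5$, $d=0$ and $\lambda=\sqrt{m/s}$. It gives

$$
\mathrm{TV}(P_W,P_{W'})\le C\Big(\frac{m^5}{s\,k^{10}}\Big)^{1/4}+\frac Cs\le Ck^{-1/2},
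$$

since $s\ge m^3$ and $k^2\le m\le k^4$. This proves (ii). ∎
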